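# On the Learnability of Recurrent Neural Networks by Finite Automata: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Marzouk proved that a penalized learner finds a deterministic automaton approximating a recurrent neural network (RNN) to error $\epsilon$, with confidence $1-\delta$, from $O\big((|\Sigma|\log\frac1\epsilon+\log\frac1\delta)/\epsilon^3\big)$ queries, provided that approximating automata of size $O(1/\epsilon)$ exist. We give a half-page proof that uses no VC theory, no Hoeffding inequality and no weighting of hypotheses. It works for every positive penalty constant and lowers the confidence term to $\frac1\epsilon\log\frac1\delta$. As a complement, we give self-contained proofs of the three hardness theorems in the same work.

## Résumé

Nous donnons une preuve élémentaire de la borne de Marzouk sur le nombre de requêtes suffisant pour approcher un réseau de neurones récurrent par un automate fini. Elle vaut pour toute constante de pénalité strictement positive et améliore le terme de confiance. Nous redémontrons aussi les trois théorèmes de difficulté du même travail.

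## Introduction

A trained neural network is hard to inspect, while a finite automaton can be drawn, minimized and verified. This motivates replacing an RNN by an automaton that agrees with it on most of the strings that occur. Marzouk's thesis [1] treats this as a learning problem. The result it calls its main theorem, at the end of §4.2, bounds the number of labelled strings that suffice. That theorem is our subject.

We know of two earlier routes to it. The thesis uses the Vapnik–Chervonenkis inequality, the VC-dimension of automata [3], and a weighted union bound over all sizes. The simpler route is the textbook description-length argument ([4, §7.3], [5]), which gives every automaton a summable weight and applies Hoeffding's inequality to each. Both control the gap between true and empirical error for all automata at once. Both need the penalty to be large enough to dominate that gap.

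Our proof never estimates this gap. The thesis treats the problem as agnostic, because an RNN need not recognize a regular language. However, the infimum of the errors of automata is always zero. The learner's objective therefore falls below a small threshold $\theta$. Only $e^{O(\theta^2m)}$ languages have a penalty that small, where $m$ is the sample size. Each inaccurate one has an empirical error that small with probability $e^{-\Omega(\theta m)}$. Since $\theta^2$ is negligible against $\theta$, the theorem follows, whatever the penalty constant.

| | Thesis | Description length | This paper |
|---|---|---|---|
| Probability tool | VC inequality | Hoeffding's inequality | Markov's inequality for $2^{\pm X}$ |
| Size of the class | VC-dimension | a count, turned into a code or prior | a count |
| Union bound | infinite, weighted | infinite, weighted | finite, unweighted |
| Penalty constant | large enough | large enough | any $C>0$ |

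The ingredients are classical. Counting small hypotheses is the Occam argument of Blumer et al. [6]. Its extension to nearly consistent hypotheses by Kearns and Li [7] is the closest precedent for our proof. The exponential moment is Chernoff's device [8]. Truncating a discrete distribution to a finite set is standard [9], and the thesis does so for another learner in its §4.3. Zhu and Srebro [10] show, for a different learning rule, that the harm of under-regularization vanishes with the noise. Our contribution is the observation that one threshold reduces Marzouk's theorem to a finite Occam argument.

The paper has three parts. Section 1 fixes notation. Section 2 proves the main theorem. Section 3, which is independent of Section 2, treats the hardness theorems of [1, 2].

## 1 Definitions and Notations

Let $\Sigma$ be a nonempty finite alphabet. A deterministic finite automaton (DFA) $\mathcal A$ has $|\mathcal A|$ states and computes a function $\Sigma^*\to\{0,1\}$.

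The target is an arbitrary function $R:\Sigma^*\to\{0,1\}$, such as an RNN classifier. The reference language model is an arbitrary distribution $\mathbb P$ on $\Sigma^*$. For a sample $S=(x_1,\dots,x_m)$, the true and empirical errors are
$$
\mathcal L_{\mathbb P}(\mathcal A)=\mathbb P\big(\mathcal A(x)\ne R(x)\big),\qquad
\mathcal L_S(\mathcal A)=\tfrac1m\,\big|\{i:\mathcal A(x_i)\ne R(x_i)\}\big| .
$$
Both depend only on the language of $\mathcal A$. We also write
$$
d(n)=|\Sigma|\,n\,(\log n+1).
$$
Logarithms are natural. Inside $O(\cdot)$ they are read as at least $1$.

## 2 Learnability of RNNs with the sampling and membership oracles

We first recall the learner and the hypothesis of [1]. Two short facts then lead to the theorem.

### 2.1 The learning protocol

Fix a constant $C>0$. The learner proceeds as follows:

1. It draws $m$ independent strings from $\mathbb P$.
2. It obtains their labels under $R$ by $m$ membership queries.
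3. It returns any DFA minimizing
$$
J(\mathcal A)=\mathcal L_S(\mathcal A)+\operatorname{pen}(\mathcal A),\qquad
\operatorname{pen}(\mathcal A)=C\sqrt{d(|\mathcal A|)/m}.
$$

A minimizer exists because the penalty tends to infinity with the size.

**Note.** *The objective displayed in [1] omits the division by $m$, which appears in the proof there. The omission is a misprint. Without the division, comparison with a one-state DFA would confine the output to a finite set of languages independent of $m$. A regular target outside that set could then never be learned under a distribution of full support.*

Let $\zeta(\epsilon)$ be the least size of a DFA $\mathcal B$ with $\mathcal L_{\mathbb P}(\mathcal B)<\inf_{\mathcal A}\mathcal L_{\mathbb P}(\mathcal A)+\epsilon$. The hypothesis of [1] is the following.

**Assumption 2.1.** $\zeta(\epsilon)=O(1/\epsilon)$ as $\epsilon\to0$.

Since $\zeta$ is nonincreasing, this means that $\zeta(\epsilon)\le c/\epsilon$ on $(0,1)$ for some constant $c$.

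### 2.2 The number of queries

**Proposition 2.2.** For every $R$ and $\mathbb P$, we have $\inf_{\mathcal A}\mathcal L_{\mathbb P}(\mathcal A)=0$.

*Proof.* Let $\eta>0$. As $\Sigma^*$ is countable, some finite set $F$ has $\mathbb P(F)>1-\eta$. A DFA for the finite language $\{w\in F:R(w)=1\}$ errs only outside $F$. ∎

**Lemma 2.3.** The DFAs with $d(|\mathcal A|)\le t$ recognize at most $e^t$ languages.

*Proof.* Let $n$ be the largest size with $d(n)\le t$; if there is none, there is nothing to count. After adding unreachable states and renaming, each such DFA has states $1,\dots,n$ and starts at $1$. There are $n^{|\Sigma|n}2^n\le e^{d(n)}$ choices of transitions and accepting states. ∎

We can now prove the main theorem.

**Theorem 2.4.** Let $C>0$ and $\epsilon,\delta\in(0,1)$, and put $\eta=\min\{\epsilon/10,\ C^2/16\}$. If
$$
m\ \ge\ \frac{C^2\,d(\zeta(\eta))}{\eta^2}
\qquad\text{and}\qquad
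m\ \ge\ \frac{\log(2/\delta)}{\eta},
\tag{1}
$$
then, with probability at least $1-\delta$, every minimizer of $J$ has true error less than $\epsilon$. In particular, under Assumption 2.1,
$$
O\!\left(\frac{|\Sigma|\log(1/\epsilon)}{\epsilon^{3}}+\frac{\log(1/\delta)}{\epsilon}\right)
\tag{2}
$$
sampling and membership queries suffice. The implied constant depends only on $C$ and $c$.

*Proof.* Consider a fixed DFA of true error $p$, and let $X$ be its number of mistakes on $S$. By independence,
$$
\mathbb E\,2^{X}=(1+p)^m\le e^{pm},\qquad
\mathbb E\,2^{-X}=(1-p/2)^m\le e^{-pm/2}.
\tag{3}
$$

*Some automaton has $J\le4\eta$.* By Proposition 2.2, there is a DFA $\mathcal B$ of size $\zeta(\eta)$ with $\mathcal L_{\mathbb P}(\mathcal B)<\eta$. By (1), $\operatorname{pen}(\mathcal B)\le\eta$. Markov's inequality, (3) and $2^3>e^2$ give
$$
\Pr[\mathcal L_S(\mathcal B)>3\eta]\ \le\ 2^{-3\eta m}e^{\eta m}\ \le\ e^{-\eta m}.
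$$
So $J(\mathcal B)\le4\eta$, except with probability at most $e^{-\eta m}$.

*No automaton of true error at least $\epsilon$ has $J\le 4\eta$.* Only DFAs with $\operatorname{pen}(\mathcal A)\le4\eta$ need be considered, and this condition does not depend on $S$. These DFAs satisfy
$$
d(|\mathcal A|)\le 16\eta^2m/C^2\le\eta m,
$$
so they recognize at most $e^{\eta m}$ languages by Lemma 2.3. For each one with true error at least $\epsilon\ge10\eta$, Markov's inequality, (3) and $2^4<e^3$ give
$$
\Pr[\mathcal L_S(\mathcal A)\le4\eta]\ \le\ 2^{4\eta m}e^{-5\eta m}\ \le\ e^{-2\eta m}.
$$
Summing over these languages, the claim fails with probability at most $e^{-\eta m}$.

Both claims hold with probability at least $1-2e^{-\eta m}\ge1-\delta$. When they do, every minimizer has $J\le4\eta$, and hence true error less than $\epsilon$.

Finally, substituting $\zeta(\eta)\le c/\eta$ and $1/\eta=O(1/\epsilon)$ in (1) gives (2). ∎

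**Interpretation of the bound.** Since $1/\epsilon\le1/\epsilon^3$, bound (2) implies the bound of [1] for the same learner. Condition (1) also gives a polynomial number of queries whenever $\zeta$ grows polynomially, as stated in [1].

The proof uses the positive penalty through two facts only: $\operatorname{pen}(\mathcal B)\le\eta$, and $\operatorname{pen}(\mathcal A)\le4\eta$ implies $d(|\mathcal A|)\le\eta m$. Two variants follow at once.

- One may put $d(|\mathcal A|)+\log(1/\delta)$ under the root, as in the generalization bound of [1]. The last term of (2) becomes $\log(1/\delta)/\epsilon^2$, which is still within the bound of [1].
- One may use the penalty $4d(|\mathcal A|)/m$, with $\eta=\epsilon/10$. The first condition in (1) becomes $m\ge4d(\zeta(\eta))/\eta$, so $\epsilon^3$ improves to $\epsilon^2$ in (2).

## 3 Computational problems between probabilistic automata and RNN language models

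The thesis also proves three hardness theorems, first given in [2]. Two rest on the Turing-completeness theorem of Siegelmann and Sontag [11], and the third on a long transition table. We prove them here without either. The ideas in this section are known, and only the compact presentation is ours.

An RNN language model (RNN-LM) [13] has rational parameters, an initial vector $h^{(0)}$ and an activation $\sigma$. Given a string $w$, set $w_0=w_{|w|+1}=\#$, an end marker, and
$$
h^{(t+1)}=\sigma\big(Wh^{(t)}+W'_{w_t}\big),\qquad
R(w)=\prod_{t=1}^{|w|+1}\operatorname{softmax}_2\big(Oh^{(t)}+O'\big)_{w_t}.
$$
Here $\operatorname{softmax}_2(v)_i=2^{v_i}/\sum_j2^{v_j}$, and we call $v_i$ the score of symbol $i$. The model is *consistent* if its weights sum to $1$.

A probabilistic finite automaton (PFA) starts in a random state. At each step it randomly either stops, or emits a letter and changes state. It is deterministic (a DPFA) if its initial state is fixed and each state and letter determine the next state.

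### 3.1 The equivalence problem

**Problem.** *Given a ReLU RNN-LM and a DPFA, do they assign the same weight to every string?* In the finite-support version, an integer $n$ is also given in binary, and only strings of length at most $n$ are compared.

We encode tapes in base $4$ as in [11], and view a machine step as a piecewise affine map as in [12]. Switching off a ReLU by a negative offset is a standard device (see, e.g., [15]).

**Theorem 3.1** ([1, 2]). Over $\Sigma=\{a\}$, the equivalence problem is undecidable and its finite-support version is EXP-hard.

*Proof.* Take a Turing machine $M$ with a two-way binary tape, blank symbol $0$, and a given finite input. Its head moves at every step. Once halted, it stays in its halting state and keeps moving.

Call the pair (state, scanned bit) the *control*. Encode each half-tape $b_1b_2\dots$, read outward from the head, as $\sum_i2b_i4^{-i}$. A configuration $x$ consists of these two numbers and the indicator vector $s$ of the control.

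A control $p$ determines the written bit $\beta$, the half-tape $z$ that the head enters, and the other half-tape $y$. If $z$ begins with the bit $b$, the step is an affine map $F_{p,b}$. It sends $z$ to $4z-2b$, $y$ to $(y+2\beta)/4$, and $s$ to a fixed indicator vector. Define
$$
g_{p,0}(x)=1-4z-2(1-s_p),\qquad g_{p,1}(x)=4z-2-2(1-s_p).
$$
The number $4z$ lies in $[0,\frac23]$ or $[2,\frac83]$, according to the first bit. Hence $g_{p,b}(x)\ge0$ for the pair that applies to $x$, and $g_{p,b}(x)\le-1$ for all other pairs. The coordinates of $F_{p,b}(x)$ are always at most $3$, and they are nonnegative for the pair that applies. The next configuration is therefore, coordinatewise,
$$
\sum_{p,b}\Big[\operatorname{ReLU}\big(3g_{p,b}(x)+F_{p,b}(x)\big)-\operatorname{ReLU}\big(3g_{p,b}(x)\big)\Big].
$$

Thus $x_{t+1}=V\operatorname{ReLU}(Ux_t+u)$, with $U,V,u$ computable in polynomial time. Take $W=UV$, $W'_a=W'_\#=u$ and $h^{(0)}=\operatorname{ReLU}(Ux_0+u)$. By induction, $Vh^{(t)}=x_{t+1}$.

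Give $\#$ the score $0$. Let the score of $a$ be the sum of the coordinates of $Vh^{(t)}$ indexed by halting controls. The stopping probability is then $\frac13$ if $x_{t+1}$ has halted, and $\frac12$ otherwise. So $R$ agrees with the one-state DPFA $a^j\mapsto2^{-j-1}$ for all $j\le n$ exactly when $M$ does not halt within $n+2$ steps.

Halting is undecidable. Halting within a time given in binary is EXP-complete, and EXP is closed under complement. Both claims follow. ∎

### 3.2 The Chebyshev distance over a finite support

**Problem.** *Given a consistent RNN-LM $R$, a PFA $\mathcal A$, a rational $\gamma>0$ and an integer $n$, is $|R(w)-\mathcal A(w)|>\gamma$ for some $w$ of length at most $n$?*

As in [1], which follows [14], we use one component per clause of a formula.

**Theorem 3.2** ([1, 2]). For every computable activation function, this problem is NP-hard.

*Proof.* Let $\Sigma=\{0,1\}$ and set all parameters of $R$ to zero. Then $R(w)=3^{-|w|-1}$, which is consistent.

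Take a 3-SAT formula with $n$ variables and $k$ clauses. For each clause, build a DPFA whose state records two things: the number of bits emitted, capped at $n+1$, and whether these bits already satisfy the clause. Each state chooses uniformly among emitting $0$, emitting $1$ and stopping, except that the state ($n$, satisfied) stops with certainty. Let $\mathcal A$ start in one of these $k$ components, chosen uniformly. It has $O(nk)$ states.

If $|w|<n$, then $\mathcal A(w)=R(w)$. If $|w|=n$ and $w$ satisfies $N_w$ clauses, then
$$
\mathcal A(w)-R(w)=3^{-n-1}\cdot 2N_w/k .
$$
With $\gamma=3^{-n-1}(2k-1)/k$, the answer is yes exactly when the formula is satisfiable. ∎

## Conclusion and Perspectives

The main theorem of [1] follows from three facts: finite languages approximate every target, small automata are few, and the number of mistakes has the moments (3). We close with two directions.

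- **Other symbolic machines.** Section 2 uses automata only through Proposition 2.2 and Lemma 2.3. The proof carries over to any class that contains the finite languages and admits such a count, for example nondeterministic automata or grammars, with $d$ adjusted accordingly.
- **Running time.** Like the original theorem, Theorem 2.4 counts queries only. It would be useful to identify reference language models for which $J$ can be minimized efficiently.

## References

[1] R. Marzouk. *On Computability, Learnability and Extractability of Finite State Machines from Recurrent Neural Networks.* MSc thesis, Université de Nantes, 2020. arXiv:2009.06398.

[2] R. Marzouk and C. de la Higuera. Distance and equivalence between finite state machines and recurrent neural networks: computational results. arXiv:2004.00478, 2020.

[3] Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Applied Mathematics* 74, 1997.

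[4] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms.* Cambridge University Press, 2014.

[5] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[7] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing* 22, 1993.

[8] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 1952.

[9] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science* 86, 1991.

[10] X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

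[11] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[12] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.

[13] Y. Chen, S. Gilroy, A. Maletti, J. May and K. Knight. Recurrent neural networks as weighted language recognizers. *NAACL*, 2018. arXiv:1711.05408.

[14] F. Casacuberta and C. de la Higuera. Computational complexity of problems on probabilistic grammars and transducers. *ICGI*, 2000.

[15] V. Abadie, C. Hutter and H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
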